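# Max $r$-SAT in Sublinear Space: The Approximation Threshold for Near-Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Max $r$-SAT asks for an assignment that satisfies the most clauses of a CNF formula with $n$ variables and at most $r$ literals per clause. For fixed $r$, [Biswas and Raman, 2021] attain the ratio $\sqrt2/2$ in polynomial time and logarithmic space on a RAM with read-only input and write-only output. We determine which ratios near-linear-time algorithms can attain in this model when their space is polynomially smaller than the input. For every fixed $r\ge2$, the threshold is $3/4$.

Our main result is an unconditional lower bound. Suppose that a randomized algorithm outputs a $(3/4+\epsilon)$-approximate assignment, listing each variable once in any order, in time $T$ with $S\ge\log n$ bits of space. Then $T^2S=\Omega(n^3)$, even on 2-CNF formulas of bounded degree. Conversely, when the input includes occurrence lists, the ratio $3/4-\epsilon$ is attained deterministically in near-linear time and logarithmic space. Both statements extend to every constraint satisfaction problem given by finitely many predicates over a finite domain, with $3/4$ replaced by the integrality ratio of the basic linear program.

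For satisfiable formulas with exactly three literals per clause, we show that satisfying a $(7/8+\epsilon)$-fraction of the clauses requires $TS=\Omega(n^2)$.

## 1 Introduction, Motivation and Our Results

When an input is too large to copy, an approximation algorithm has to save memory as well as time. Biswas, Raman and Saurabh [7] studied approximation algorithms which can read their input freely but have very little working memory. Biswas and Raman [6] took up Max $r$-SAT in that setting. They observed that the best known ratios rest on linear or semidefinite programming, which appear difficult in small space. In this paper, we show that the ratio of the basic linear program can be approached at almost no cost, and that every better ratio has a provable cost.

We treat Max $r$-SAT as a case of Max CSP$(\Lambda)$. Here $\Lambda$ is a fixed finite set of predicates over a finite domain. An instance is a list of $m$ constraints on $n$ variables, each applying a predicate from $\Lambda$ to distinct variables. Constraints may be repeated. The goal is to satisfy as many of them as possible. The *degree* of a variable is the number of constraints containing it, and $M=n+m$ is the *size* of the instance.

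Building on [20] and [11], Biswas and Raman obtained the ratios $0.618$ and $\sqrt2/2$ in logarithmic space for fixed $r$. With unrestricted space, linear programming gives $3/4$ [17]. Semidefinite programming does better for Max 2-SAT and beats $1/2$ for Max Cut, and it runs in near-linear time when near-linear space is available [2, 26]. We prove that no algorithm keeps both that speed and those ratios while using polynomially less space.

**The Model.** We use a unit-cost RAM with words of $\Theta(\log M)$ bits. A randomized algorithm may draw a random word in one step. The input is read-only. It lists the predicate and variables of each constraint, and the degree and occurrences of each variable, with one word per entry. The output is a write-only stream of pairs (variable, value). Each variable must appear exactly once, but the order is arbitrary and may depend on the input. Space is the number of bits of working memory.

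Our algorithm uses the occurrence lists. Our lower bounds hold with or without them, charge time only for reading the input, and apply to non-uniform algorithms.

**Related Work.** Let $\alpha_\Lambda$ denote the integrality ratio of the basic linear program (Section 2.1). Yoshida [27] showed that on bounded-degree instances, the ratio $\alpha_\Lambda-\epsilon$ is attainable by a randomized algorithm with constant time per variable, up to an additive error $\epsilon n$. He also showed that estimating the optimum within $\alpha_\Lambda+\epsilon$ takes $\Omega(\sqrt n)$ queries. Earlier query bounds include $\Omega(\sqrt n)$ for bipartiteness [18] and $\Omega(n)$ for beating $7/8$ on 3-CNF formulas [8]. Fei, Minzer and Wang [15, 16] proved that $\alpha_\Lambda$ is also the threshold for multi-pass streaming; see [25] for single-pass lower bounds.

These lower bounds do not restrict a linear-time RAM. Such a machine can read the whole input, and can do so in an adaptively chosen order.

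Superlinear bounds for space-bounded RAMs with long outputs come from the method of Borodin and Cook [9]. It has been applied to exact problems such as sorting, finding unique elements [4], matrix products [1] and finding many collisions [10, 14]. The bounds for collisions have the same form $T^2S$ as ours. The closest result for satisfiability is due to McKay and Williams [22]: printing a *satisfying* assignment of a 3-CNF formula requires $TS\ge n^2/\mathrm{polylog}\,n$. We know of no earlier superlinear bound in this model for approximating a CSP within a constant factor.

**Results.** Throughout, $\Lambda$ and $\epsilon>0$ are fixed, and hidden constants depend on them. The lower bounds concern randomized algorithms with time $T$ and space $S\ge\log n$, and hold on instances of bounded degree.

- The ratio $\alpha_\Lambda+\epsilon$ requires $T^2S=\Omega(n^3)$ (Theorem 2). This covers $3/4+\epsilon$ for Max $r$-SAT with $r\ge2$, and $1/2+\epsilon$ for Max Cut. In logarithmic space, these ratios need time $\Omega(n^{3/2}/\sqrt{\log n})$.
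- The ratio $\alpha_\Lambda-\epsilon$ is attained with $O(\log M)$ bits on instances of any degree, in deterministic time $O(M\log^2M)$ or randomized time $O(M)$ (Theorem 1). Hence $\alpha_\Lambda$ is the exact threshold (Corollary 1).
- Approximating Vertex Cover within $2-\epsilon$, or $r$-Hitting Set within $r-\epsilon$, requires $T^2S=\Omega(n^3)$ (Corollary 2).
- On satisfiable formulas with exactly three literals per clause, satisfying a $(7/8+\epsilon)$-fraction of the clauses requires $TS=\Omega(n^2)$ (Theorem 3). This extends the bound of [22] from exact solutions to the threshold of Håstad [19].

We do not know whether the two tradeoffs are tight as functions of $T$ and $S$.

The lower bounds are the main contribution. Following [27], we blow up an integrality gap instance and plant a hidden assignment in it, so that every good assignment is correlated with the hidden one. We then show that about $\sqrt{kn}$ queries yield $k$ correlated guesses only with probability $2^{-\Omega(k)}$.

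The difficulty is that the algorithm chooses which variables to guess. It can explore a connected region, where the hidden values are dependent, and it needs only a slight advantage over chance. Lemma 3 handles this with a large-deviation bound valid for every explored graph, at the price of a constant factor per independent cycle.

## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$, $\log$ for the binary logarithm, $\|\cdot\|$ for the Euclidean norm and $\mathrm{TV}$ for total variation distance. Variables take values in $[q]$, or in $\{0,1\}$ for Boolean problems. Predicates have arity at most $r$, and none is identically false.

For an instance $F$, $\mathrm{val}_F(\tau)$ is the fraction of constraints satisfied by the assignment $\tau$, and $\mathrm{opt}(F)$ is its maximum. The predicate of a constraint $C$ is $f_C$. For a vector $x$ indexed by variables, $x_C$ is its restriction to the variables of $C$. The *cycle rank* $z(H)$ of a graph $H$ is the least number of edges whose deletion leaves a forest.

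### 2.1 The Basic Linear Program

Let $\Delta$ be the set of distributions on $[q]$. For a predicate $f$ of arity $a$ and $y\in\Delta^a$, let $\hat f(y)$ be the maximum of $\mathbb E_\mu f$ over distributions $\mu$ on $[q]^a$ with marginals $y_1,\dots,y_a$. Define
$$\mathrm{lp}(F)=\max_{x\in\Delta^n}\frac1m\sum_C\hat f_C(x_C),\qquad \alpha_\Lambda=\inf_F\frac{\mathrm{opt}(F)}{\mathrm{lp}(F)}.$$
We always have $\mathrm{lp}(F)\ge\mathrm{opt}(F)\ge q^{-r}$.

**Proposition 1 (Goemans and Williamson [17]).** *For Max $r$-SAT with $r\ge2$, $\alpha_\Lambda=3/4$.*

The four 2-clauses on two variables attain this ratio, with $\mathrm{lp}=1$. For Max Cut, complete graphs show that $\alpha_\Lambda=1/2$.

### 2.2 Branching Programs

A *branching program* is a directed graph with a start node and three kinds of nodes. A query node reads one input entry and branches on its contents. An output node writes one pair and has one successor. A halting node ends the run. The program has *space* $S$ if it has at most $2^S$ nodes, and *time* $T$ if every run makes at most $T$ queries. A run fails if it does not halt or if it outputs a variable twice. A randomized program is a distribution over such programs.

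A RAM with time $T\le n^2$ and $S\ge\log n$ bits yields a randomized program with time $T$ and space $O(S)$. To see this, fix the coin tosses and take configurations, together with a clock, as nodes. For $T>n^2$ our bounds are trivial. Our hard instances exist whenever $n$ is a large multiple of a constant, and adding unused variables covers all other large $n$.

Suppose that the input is drawn at random together with a hidden assignment $\sigma$. A *score* $Z$ is given by functions $\phi_{u,b}:[q]\to[-1,1]$, one for each variable $u$ and value $b$. On a partial assignment $\tau$ it takes the value
$$Z(\tau)=\sum_{u\in\operatorname{dom}\tau}\phi_{u,\tau(u)}(\sigma(u)).$$
An *$(h,k)$-tree* is a decision tree that reads at most $h$ entries and outputs, at each leaf, a partial assignment to at most $k$ variables. The next lemma adapts the method of Borodin and Cook [9] to scores.

**Lemma 1.** *Let $\gamma,c>0$, $S\ge\log n$, $k=\min\{n,\lceil2S/c\rceil\}$ and $h\ge1$. Suppose that every $(h,k)$-tree outputs $\tau$ with $|Z(\tau)|\ge\gamma k$ with probability at most $2^{-ck}$. Then a branching program with space $S$ and time at most $nh/k$ outputs a partial assignment $\tau$ with $|Z(\tau)|\ge3\gamma n$ with probability at most $\max\{1/n,2^{-cn}\}$.*

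*Proof.* If $k=n$, a single $(h,k)$-tree simulates all runs that do not fail. So let $k<n$.

From each node, follow the program until it has made $h$ queries, written $k$ pairs, or halted. This defines an $(h,k)$-tree, where a leaf whose pairs repeat a variable is given the empty assignment. Except with probability $2^S2^{-ck}\le1/n$, all these trees have scores of absolute value less than $\gamma k$.

A run that does not fail is a concatenation of paths of these trees. Each path but the last makes $h$ queries or writes $k$ pairs, so there are at most $n/k+n/k+1\le3n/k$ paths. Their scores add up to $Z(\tau)$. ∎

### 2.3 Analytic and Probabilistic Tools

**Proposition 2 (Moreau [23]).** *Let $g$ be continuous and concave on a compact convex set $K$, and let $L>0$. Then $G(x)=\max_{y\in K}\big(g(y)-\frac L2\|y-x\|^2\big)$ is concave and differentiable. The maximizer $Y(x)$ is unique, and $\nabla G(x)=L(Y(x)-x)$ is $L$-Lipschitz.*

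**Proposition 3 (Bounded differences; see [21]).** *Let $X$ be a function of independent objects, each of which is a uniformly random bijection between finite sets or a single random variable. Let $K$ be the total size of the domains of the bijections plus the number of single variables. Suppose that swapping two images of a bijection, or changing a single variable, changes $X$ by at most $2$. Then $\Pr[X\ge\mathbb EX+t]\le\exp(-t^2/(8K))$ for all $t>0$.*

**Proposition 4 (Method of types; see [12]).** *Let $p$ be a distribution on $s$ points whose masses are multiples of $1/N$. Then $N$ independent samples from $p$ have empirical distribution exactly $p$ with probability at least $(N+1)^{-s}$.*

**Proposition 5 (Dietzfelbinger et al. [13]).** *For every fixed power of two $B$, there is a random function $[n]\to[B]$ under which any two distinct arguments collide with probability at most $2/B$. It is stored in $O(1)$ words, and is sampled and evaluated in constant time.*

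## 3 Max $r$-SAT and Max CSP

In this section, we show that $\alpha_\Lambda$ is the threshold for Max CSP$(\Lambda)$. The lower bound in Sections 3.2 and 3.3 does not depend on the algorithm in Section 3.1.

### 3.1 Factor-$(\alpha_\Lambda-\epsilon)$ Approximation Algorithm

As in [27], we solve the linear program implicitly and round it by the folding method of Raghavendra and Steurer [24]. To handle unbounded degrees, we use gradient steps in which each variable consults only one of its constraints. A single integer specifies all these choices.

**Lemma 2.** *For every rational $\epsilon\in(0,1)$ there is a finite set $X\subset\Delta$ with the following property. Given $F$, one can compute an $O(\log M)$-bit description of some $x\in X^n$ such that*
$$\frac1m\sum_C\hat f_C(x_C)\ge\mathrm{lp}(F)-2\epsilon,$$
*and each $x_v$ can be evaluated in constant time from the description and the input. The computation uses $O(\log M)$ bits. It takes deterministic time $O(M\log M)$, or randomized time $O(M)$ with success probability at least $5/6$.*

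*Proof.* **Smoothing the objective.** Each $\hat f$ is concave. Changing a local distribution one coordinate at a time by optimal couplings shows that
$$|\hat f(y)-\hat f(y')|\le\sum_j\mathrm{TV}(y_j,y'_j)\le\tfrac12\sqrt{qr}\,\|y-y'\|.$$
Apply Proposition 2 to $\hat f$ with $L=qr/\epsilon$, obtaining $G_f$ and $Y_f$. On the domain of $\hat f$, the bound above gives $\hat f\le G_f\le\hat f+qr/(8L)\le\hat f+\epsilon$. At rational points, $Y_f$ and $G_f$ are rational, because they are given by a convex quadratic program with rational data.

Put $\Phi(x)=\frac1m\sum_CG_{f_C}(x_C)$, which lies in $[0,2]$ for $x\in\Delta^n$. Call $x$ *good* if $\Phi(x)\ge\mathrm{lp}(F)-\epsilon$. It suffices to find a good $x$.

**Making one step.** Let $d_v$ be the degree of $v$. Variables of degree zero are never updated and are omitted from the sums below. For $0\le j<d_v$, if occurrence $j$ of $v$ is at position $i$ of $C$, set $g_{v,j}=Y_{f_C}(x_C)_i-x_v$. Then $\|g_{v,j}\|^2\le2$. Define
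$$g_v=\sum_jg_{v,j},\qquad R=\frac1m\sum_v\frac{\|g_v\|^2}{d_v},\qquad\eta=\frac{\epsilon^2}{8r^2L^2}.$$
Suppose that $x$ is not good, and let $x^*$ attain $\mathrm{lp}(F)$. Concavity, the Cauchy–Schwarz inequality and $\sum_vd_v\le rm$ give
$$\epsilon<\Phi(x^*)-\Phi(x)\le\frac Lm\sum_v\langle g_v,x_v^*-x_v\rangle\le L\sqrt{2rR}.$$
Hence $R>4r\eta$.

For an integer $\theta$, let $x'_v=x_v+\eta\,g_{v,\theta\bmod d_v}$. This is a convex combination of two points of $\Delta$. Since the gradients are $L$-Lipschitz,
$$\Phi(x')\ge\Phi(x)+L\eta\,(\Gamma(\theta)-r\eta),\qquad\text{where }\ \Gamma(\theta)=\frac1m\sum_v\langle g_v,g_{v,\theta\bmod d_v}\rangle.$$
Let $\Theta$ be the least power of two with $\Theta\ge2m/\eta$, and draw $\theta$ uniformly from $\{0,\dots,\Theta-1\}$. Each residue modulo $d_v$ has probability within $1/\Theta$ of $1/d_v$. Also $|\langle g_v,g_{v,j}\rangle|\le2d_v$ and $\sum_vd_v^2\le rm^2$. Therefore
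$$\mathbb E\,\Gamma\ge R-2rm/\Theta\ge3r\eta.$$
So any $\theta$ with $\Gamma(\theta)\ge\mathbb E\,\Gamma$ increases $\Phi$ by at least $\kappa=2rL\eta^2$. A random $\theta$ does so in expectation.

**Iterating.** Start with every $x_v$ uniform, make $t_0=\lceil12/\kappa\rceil$ steps, and keep the iterate with the largest $\Phi$. If every step has $\Gamma(\theta)\ge\mathbb E\,\Gamma$, some iterate is good, because $0\le\Phi\le2$. With random steps, the expected number of steps made before the first good iterate is at most $2/\kappa$, for the same reason. By Markov's inequality, some iterate is then good with probability at least $5/6$.

**Bounding the resources.** By induction, the coordinates of all iterates lie in a finite set $X$ of rational points which does not depend on $F$. The required values of $Y_f$ and $G_f$ therefore form a constant-size table with a common denominator. We store only the integers $\theta$. The new value of $x_v$ depends on the old values in a single constraint, so a recursion of depth at most $t_0$ evaluates it in constant time. One scan then evaluates $\Phi$ exactly.

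The sum of $\Gamma$ over an interval of integers can also be computed exactly in time $O(M)$. For each $v$, compute $g_v$, and then weight each $\langle g_v,g_{v,j}\rangle$ by the number of integers in the interval that are congruent to $j$ modulo $d_v$. Starting from $\{0,\dots,\Theta-1\}$, repeatedly keep the half with the larger sum. After $O(\log M)$ scans, this gives $\theta$ with $\Gamma(\theta)\ge\mathbb E\,\Gamma$. All numbers involved have $O(\log M)$ bits. ∎

**Theorem 1.** *For fixed $\Lambda$ and $\epsilon>0$, given an instance of Max CSP$(\Lambda)$ with occurrence lists, one can output an $(\alpha_\Lambda-\epsilon)$-approximate assignment using $O(\log M)$ bits of space. This takes deterministic time $O(M\log^2M)$, or randomized time $O(M)$ with success probability at least $2/3$.*

*Proof.* Fix a small rational $\epsilon'>0$ with $\epsilon'\le\epsilon q^{-r}/3$, and compute $x$ by Lemma 2 with parameter $\epsilon'$.

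**Coloring the variables.** We find $\chi:[n]\to[B]$, with $B$ constant, such that at most $\epsilon'm$ constraints contain two variables of the same color. Consider the pairs of variables that share a constraint. Counted with multiplicity, there are at most $r^2m/2$ of them. For the randomized algorithm, Proposition 5 with $B\ge6r^2/\epsilon'$ succeeds with probability at least $5/6$.

For the deterministic algorithm, view variables as binary strings. A string $a$ separates $u$ and $v$ if $\langle a,u\oplus v\rangle$ is odd. Choose the bits of $a$ from lowest to highest. Bit $i$ decides the pairs whose highest differing bit is $i$, and one of its two values separates at least half of them. Thus $O(\log M)$ scans, each of time $O(M\log M)$, find a string that separates half of all pairs. Do this $\lceil\log(r^2/\epsilon')\rceil$ times, each time on the pairs not yet separated. Let $\chi(v)$ be the resulting tuple of parities.

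**Folding the instance.** Discard the constraints with a repeated color. In the remaining $m'$ constraints, replace each $v$ by $(x_v,\chi(v))$. This gives an instance $F'$ on the constant-size variable set $X\times[B]$, which we store as constantly many counters. Giving the variable $(y,b)$ the marginal $y$ shows that $m'\,\mathrm{lp}(F')\ge m(\mathrm{lp}(F)-3\epsilon')$.

Solve $F'$ by exhaustive search, and output for each $v$ the value of $(x_v,\chi(v))$. The resulting assignment has value at least $\alpha_\Lambda(\mathrm{lp}(F)-3\epsilon')\ge(\alpha_\Lambda-\epsilon)\,\mathrm{lp}(F)$. ∎

### 3.2 Guessing Labels on Sparse Graphs

We now prove the estimate behind both of our lower bounds. The graph in the following definition will be the part of an instance that a decision tree has read.

**Definition 1 (Mixing system).** A distribution on $[q]^a$ is *$\delta$-mixing* if, for all positions $i\ne j$ and any two possible values of coordinate $i$, the two conditional laws of coordinate $j$ have total variation distance at most $1-\delta$.

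A *$(d,\rho,\delta)$-system* is a bipartite graph $H$ between variables and constraints, of maximum degree at most $d$, with the following data.

- Each variable $u$ has a distribution $p_u$ on $[q]$ whose nonzero masses are at least $\rho$.
- Each constraint $C$ has a $\delta$-mixing distribution $\mu_C$.
- The edges at $C$ occupy distinct positions of $\mu_C$. If the edge at position $j$ leads to $u$, then the $j$-th marginal of $\mu_C$ is $p_u$.

Let $Q$ be the measure under which all labels $\sigma(u)\sim p_u$ and $\lambda(C)\sim\mu_C$ are independent. For an edge $e$ from position $j$ of $C$ to $u$, put
$$w_e=\frac{\mathbf 1[\lambda(C)_j=\sigma(u)]}{p_u(\sigma(u))}\in[0,1/\rho],\qquad w_H=\prod_{e\in H}w_e.$$

**Lemma 3.** *For all $d\ge2$ and $\rho,\delta,\gamma\in(0,1]$ there is a positive integer $\ell$ with the following property. Let $H$ be a $(d,\rho,\delta)$-system, let $k\ge\ell$, and let $U$ be a set of at most $k$ variables. For $u\in U$, let $g_u:[q]\to[-1,1]$ have mean zero under $p_u$. Then*
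$$\mathbb E_Q\Big[w_H\cdot\mathbf 1\Big[\,\Big|\sum_{u\in U}g_u(\sigma(u))\Big|\ge\gamma k\Big]\Big]\le\rho^{-z(H)}\,2^{-k/\ell}.$$

*Proof.* Call the variables in $U$ *marked*. For $W\subseteq U$, write $Y_W=\sum_{u\in W}g_u(\sigma(u))$.

**Correlations in a forest.** Let $K$ be a forest obtained from $H$ by deleting edges. Then $Q_K=w_K\cdot Q$ is a probability measure, which can be sampled as follows. Root each tree anywhere, and draw the label of the root from its own distribution. Draw the label of each child from its own distribution, conditioned on agreeing with its parent along their edge.

Under $Q_K$, every vertex therefore keeps its own distribution, different trees are independent, and the labels along a path form a Markov chain.

Suppose that marked variables $u,u'$ are at distance $2t$ in $K$, with $t\ge1$. Taking a conditional expectation across one constraint multiplies the oscillation (maximum minus minimum) of a function by at most $1-\delta$. Thus $\mathbb E[g_{u'}(\sigma(u'))\mid\sigma(u)]$ has mean zero and oscillation at most $2(1-\delta)^t$. It follows that
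$$\big|\mathbb E\,g_u(\sigma(u))\,g_{u'}(\sigma(u'))\big|\le2(1-\delta)^t.$$
For any integer $s\ge1$, at most $d^{2s+1}$ vertices lie within distance $2s$ of a given vertex. If $|W|\le d\ell$, this gives $\mathbb EY_W^2\le d^{2s+2}\ell+2d^2\ell^2(1-\delta)^s$, and so
$$Q_K\big[|Y_W|\ge\gamma\ell/4\big]\le\xi:=\frac{16d^{2s+2}}{\gamma^2\ell}+\frac{32d^2(1-\delta)^s}{\gamma^2}.\tag{1}$$
Choose $s$, and then $\ell$, so large that $4\xi^{\gamma/(2d)}\le\rho/2$.

**Cutting $H$ into pieces.** Delete $z(H)$ edges to obtain a forest, and root its trees. While some vertex has at least $\ell$ marked vertices in its subtree, take a deepest such vertex, detach its subtree, and set the subtree aside. Each piece set aside has at least $\ell$ and at most $1+d(\ell-1)\le d\ell$ marked vertices. Hence at most $k/\ell$ further edges are deleted. The resulting forest $K$, which includes the pieces, satisfies
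$$w_H\le\rho^{-z(H)-k/\ell}\,w_K.\tag{2}$$

Each tree that was not set aside has fewer than $\ell$ marked vertices. Merge these trees greedily into groups with between $\ell$ and $2\ell$ marked vertices, leaving at most one smaller group. Together with the pieces, the groups partition $U$ into at most $k/\ell+1\le2k/\ell$ sets $W_i$, each of size at most $d\ell$. The sums $Y_{W_i}$ are independent under $Q_K$.

**Combining the pieces.** The sets with $|Y_{W_i}|<\gamma\ell/4$ contribute at most $\gamma k/2$ to $|Y_U|$ in total. Every other set contributes at most $d\ell$. So $|Y_U|\ge\gamma k$ forces $|Y_{W_i}|\ge\gamma\ell/4$ for at least $\gamma k/(2d\ell)$ indices $i$. By (1), independence and a union bound over sets of indices,
$$Q_K\big[|Y_U|\ge\gamma k\big]\le2^{2k/\ell}\,\xi^{\gamma k/(2d\ell)}\le(\rho/2)^{k/\ell}.$$
Combining this with (2) proves the lemma. ∎

### 3.3 Factor-$(\alpha_\Lambda+\epsilon)$ Lower Bound

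A *template* is a fixed instance $J$, with variable set $V$ and constraint list $E$, together with rational distributions $p_v$ for $v\in V$ and $\mu_A$ for $A\in E$. Write $v(A,j)$ for the $j$-th variable of $A$. We require that the $j$-th marginal of $\mu_A$ is $p_{v(A,j)}$, and that all the $\mu_A$ are $\delta$-mixing for some $\delta>0$.

Let $E_D$ be the list $E$ repeated $D$ times, and let $N$ be a large multiple of all denominators. The following distribution is a variant of the one in [27].

**Definition 2 (Planted lift).** The instance $F$ has variables $V\times[N]$ and constraints $E_D\times[N]$. It is drawn as follows, with independent choices.

1. Choose $\sigma$ uniformly among the assignments that give the value $a$ to exactly $Np_v(a)$ copies of $v$, for all $v$ and $a$.
2. Choose $\lambda$ uniformly among the labelings that give the tuple $y$ to exactly $N\mu_A(y)$ copies of $A$, for all $A\in E_D$ and $y$.
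3. For each $A\in E_D$ and position $j$, choose a permutation $\pi_{A,j}$ of $[N]$ uniformly, subject to $\sigma(v(A,j),\pi_{A,j}(i))=\lambda(A,i)_j$ for all $i$.

The constraint $(A,i)$ has predicate $f_A$, and its $j$-th variable is $(v(A,j),\pi_{A,j}(i))$.

Here $n=|V|N$, $m=D|E|N$, and all degrees are at most $D|E|$. The value of $\sigma$ is the average of $\mathbb E_{\mu_A}f_A$ over $A\in E$. We order each occurrence list by $(A,j)$. Every input entry is then either fixed, or equivalent to one value of some $\pi_{A,j}$ or $\pi_{A,j}^{-1}$.

We measure correlation with $\sigma$ by the scores
$$Z_{v,a,b}(\tau)=\sum_{i:\ \tau(v,i)=b}\big(\mathbf 1[\sigma(v,i)=a]-p_v(a)\big)\qquad(v\in V,\ a,b\in[q]).$$
For a total assignment $\tau$, let $t_v$ be its empirical distribution on the copies of $v$. Let $\mathrm{val}_J(t)$ be the expected value in $J$ when each $v$ is drawn independently from $t_v$. Clearly $\mathrm{val}_J(t)\le\mathrm{opt}(J)$. The next lemma shows that doing noticeably better requires a large score.

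**Lemma 4.** *For every template and $\beta>0$ there is a $D$ such that, with probability at least $1-\exp(-N)$, every assignment $\tau$ satisfies*
$$\mathrm{val}_F(\tau)\le\mathrm{val}_J(t)+\beta+\frac{rq^2}{N}\max_{v,a,b}|Z_{v,a,b}(\tau)|.$$

*Proof.* Condition on $\sigma$ and $\lambda$, and fix $\tau$. When $p_v(a)>0$, let $t_v^a$ be the empirical distribution of $\tau$ on the copies of $v$ with $\sigma$-value $a$. Then $Np_v(a)(t_v^a(b)-t_v(b))=Z_{v,a,b}(\tau)$, so
$$\sum_ap_v(a)\,\mathrm{TV}(t_v^a,t_v)\le\frac{q^2}{N}\max_{a,b}|Z_{v,a,b}(\tau)|.$$
In a constraint $(A,i)$ with label $y$, the $\tau$-values at different positions are independent, and the one at position $j$ has law $t_{v(A,j)}^{y_j}$. Replacing these laws by $t_{v(A,j)}$ changes the probability of satisfaction by at most the sum of the total variation distances. Averaging over the constraints gives
$$\mathbb E\,\mathrm{val}_F(\tau)\le\mathrm{val}_J(t)+\frac{rq^2}{N}\max_{v,a,b}|Z_{v,a,b}(\tau)|.$$

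Each $\pi_{A,j}$ consists of independent uniform bijections, one for each value. All these bijections have total size at most $rm$, and a swap affects two constraints. By Proposition 3, $\mathrm{val}_F(\tau)$ exceeds its mean by $\beta$ with probability at most $\exp(-\beta^2m/(8r))$. Take $D\ge8r(|V|\ln q+1)/\beta^2$ and a union bound over the $q^{|V|N}$ assignments. ∎

We now show that a short computation is very unlikely to achieve a large score.

**Lemma 5.** *For every template, every $D$ and every $\gamma\in(0,1]$ there is a $c>0$ such that the following holds for large $N$. Let $(\log n)/c\le k\le n$ and $h=\lfloor c\sqrt{kn}\rfloor$. For all $v,a,b$, every $(h,k)$-tree outputs $\tau$ with $|Z_{v,a,b}(\tau)|\ge\gamma k$ with probability at most $2^{-ck}$.*

*Proof.* Let $\rho$ be the least nonzero mass among the distributions of the template's variables. Put $d=\max\{2,r,D|E|\}$, and take $\ell$ from Lemma 3. For small $c$ and large $N$, we have $h\le\rho N/2$ and $k\ge\ell$.

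We may assume that the tree never reads a fixed entry or asks again for an edge it has seen. We also delete branches that contradict the $\pi_{A,j}$ being permutations. Each query then reveals a new edge of the incidence graph of $F$.

A leaf thus corresponds to a graph $H$ on all variables and constraints, with $|H|\le h$ edges. It is reached exactly when these edges are present in $F$. Giving each vertex the distribution of the template vertex it copies makes $H$ a $(d,\rho,\delta)$-system.

**The probability of a leaf.** Condition on $\sigma$ and $\lambda$. The leaf is unreachable unless $w_H>0$. If $w_H>0$, expose its edges one at a time. Given the earlier edges, an edge at a variable $u$ is present with probability at most
$$\frac1{Np_u(\sigma(u))-h}\le\frac{\exp(2h/(\rho N))}{Np_u(\sigma(u))}.$$
Hence
$$\Pr[\text{leaf}\mid\sigma,\lambda]\le\exp\!\big(2h^2/(\rho N)\big)\,N^{-|H|}\,w_H.$$

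The law of $(\sigma,\lambda)$ is $Q$ conditioned on the exact counts in Definition 2. By Proposition 4, it is pointwise at most $(N+1)^KQ$, where $K=q|V|+q^rD|E|$.

The partial assignment at a leaf is fixed, and its score is a sum of at most $k$ functions of the kind allowed in Lemma 3. Applying that lemma at each leaf gives
$$\Pr\big[|Z_{v,a,b}(\tau)|\ge\gamma k\big]\le(N+1)^K\exp\!\big(2h^2/(\rho N)\big)\,2^{-k/\ell}\sum_{\text{leaves}}N^{-|H|}\rho^{-z(H)}.\tag{3}$$

**Counting cycles.** Give every node of the tree the weight $N^{-|H|}\rho^{-z(H)}$, where $H$ is the graph revealed so far. A query has at most $N$ answers. An answer raises the cycle rank by at most one, and does so only if it names an endpoint of an earlier edge. There are at most $2h$ such answers.

The children of a node therefore have total weight at most $1+2h/(\rho N)$ times the weight of the node. The root has weight $1$, so the sum in (3) is at most $\exp(2h^2/(\rho N))$.

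Finally, $h^2\le c^2k|V|N$ and $(N+1)^K\le n^{2K}\le2^{2Kck}$. So (3) is at most
$$2^{2Kck}\exp\!\big(4c^2|V|k/\rho\big)\,2^{-k/\ell},$$
which is at most $2^{-ck}$ when $c$ is small enough. ∎

**Lemma 6.** *For every template and $\beta>0$ there are $D$ and $c'>0$ such that the following holds. Consider a branching program with space $S\ge\log n$ and time at most $c'n^{3/2}/\sqrt S$. On the planted lift, it outputs an assignment $\tau$ with $\mathrm{val}_F(\tau)>\mathrm{val}_J(t)+2\beta$ with probability $o(1)$, uniformly over all such programs.*

*Proof.* We may assume $\beta\le1$. Take $D$ from Lemma 4, put $\gamma=\beta/(3rq^2|V|)$, and take $c$ from Lemma 5. For $k=\min\{n,\lceil2S/c\rceil\}$ and $h=\lfloor c\sqrt{kn}\rfloor$, we have $nh/k\ge c'n^{3/2}/\sqrt S$ for some constant $c'>0$.

Apply Lemma 1 to each of the $|V|q^2$ scores. Except with probability $o(1)$, the output has no score of absolute value $3\gamma n$ or more. The last term in Lemma 4 is then at most $\beta$. ∎

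Applying this to an integrality gap instance gives the main theorem.

**Theorem 2.** *Fix $\Lambda$ and $\epsilon>0$. In each of the following cases there is a degree bound $d$ for which the conclusion holds. Consider a randomized branching program with time $T$ and space $S\ge\log n$, run on $n$-variable instances of degree at most $d$.*

1. *Let $J$ be a fixed instance of Max CSP$(\Lambda)$. Suppose that whenever $\mathrm{opt}(F)\ge\mathrm{lp}(J)-\epsilon$, the program outputs an assignment of value at least $\mathrm{opt}(J)+\epsilon$ with probability at least $\epsilon$. Then $T^2S=\Omega(n^3)$.*
2. *Suppose that on every instance, the program outputs an $(\alpha_\Lambda+\epsilon)$-approximate assignment with probability at least $\epsilon$. Then $T^2S=\Omega(n^3)$.*

*Proof.* For the first part, take a rational optimal solution of the linear program for $J$, with marginals $p_v$ and local distributions $\mu_A^*$. For a rational $\delta$ with $0<\delta\le\min\{\epsilon,1\}$, put
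$$\mu_A=(1-\delta)\,\mu_A^*+\delta\bigotimes_jp_{v(A,j)}.$$
The marginals are unchanged. Given any possible value of one coordinate, the law of another coordinate $j$ is pointwise at least $\delta p_{v(A,j)}$. So $\mu_A$ is $\delta$-mixing, and we have a template.

Every planted lift of this template has $\mathrm{opt}(F)\ge\mathrm{val}_F(\sigma)\ge\mathrm{lp}(J)-\epsilon$. By averaging, some deterministic program succeeds on the planted lift with probability at least $\epsilon$. Since $\mathrm{val}_J(t)\le\mathrm{opt}(J)$, Lemma 6 with $\beta=\epsilon/3$ gives $T>c'n^{3/2}/\sqrt S$ for large $n$.

For the second part, we may assume $\alpha_\Lambda+\epsilon\le1$. Choose $J$ with $\mathrm{opt}(J)\le(\alpha_\Lambda+\epsilon/2)\,\mathrm{lp}(J)$, and put $\epsilon'=\epsilon\,\mathrm{lp}(J)/4$. Then $(\alpha_\Lambda+\epsilon)(\mathrm{lp}(J)-\epsilon')\ge\mathrm{opt}(J)+\epsilon'$, so the first part applies with $\epsilon'$. ∎

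For example, satisfying a $(3/4+\epsilon)$-fraction of the clauses of a 2-CNF formula requires $T^2S=\Omega(n^3)$, even when a $(1-\epsilon)$-fraction can be satisfied. Instances of bounded degree have $M=\Theta(n)$, so Theorems 1 and 2 determine the threshold.

**Corollary 1.** *For inputs with occurrence lists, $\alpha_\Lambda$ is the supremum of the ratios attainable for Max CSP$(\Lambda)$ by each of the following classes:*

- *randomized algorithms with time $O(M)$ and space $o(M)$;*
- *deterministic or randomized algorithms with time $M^{1+o(1)}$ and space $M^{1-\Omega(1)}$.*

*For Max $r$-SAT with fixed $r\ge2$, this supremum is $3/4$.*

The argument also applies to covering problems. An instance of $r$-Hitting Set is a list of $r$-element sets, which we represent as positive clauses. The output lists the elements of a hitting set, each once. The case $r=2$ is Vertex Cover, with parallel edges allowed.

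**Corollary 2.** *For fixed $r\ge2$ and $\epsilon>0$, a randomized branching program with space $S\ge\log n$ that outputs an $(r-\epsilon)$-approximate hitting set with probability at least $\epsilon$ has $T^2S=\Omega(n^3)$, even on instances of bounded degree.*

*Proof.* Choose a rational $\delta\in(0,1/r]$ with $(1-\delta)/(1/r+\delta)>r-\epsilon$. Let $J$ consist of all positive $r$-clauses on $n_0\ge2r^2/\delta^r$ variables. Let $\mu_A$ be the all-ones vector with probability $\delta$, and a uniformly random unit vector otherwise. Given either value of one coordinate, any other coordinate equals $1$ with probability at least $\delta$, so $\mu_A$ is $\delta$-mixing. In the planted lift, $\sigma$ is a hitting set of size at most $(1/r+\delta)n$.

Regard the output as a partial assignment of ones, and let $\tau$ be its extension by zeros. Since $\sigma$ has exact counts, $Z_{v,a,0}(\tau)=-Z_{v,a,1}(\tau)$. The scores of the output therefore control those of $\tau$, and the proof of Lemma 6 applies to $\tau$. Take $\beta=\delta^r/4$ and suppose that $T\le c'n^{3/2}/\sqrt S$. Except with probability $o(1)$, if the output is a hitting set, then $1-\mathrm{val}_J(t)\le\delta^r/2$.

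Let $s$ be the fraction of elements not output, which is the average of the $t_v(0)$. The quantity $1-\mathrm{val}_J(t)$ is the average of $\prod_{v\in A}t_v(0)$ over all $r$-sets $A$. Comparing sampling with and without replacement shows that it is at least $s^r-r^2/n_0$. Hence $s\le\delta$, and the output is more than $r-\epsilon$ times as large as $\sigma$. ∎

## 4 Satisfiable Max $r$-SAT

In this section, we prove a quadratic tradeoff for satisfiable instances. Let $P:\{0,1\}^r\to\{0,1\}$, with $r\ge3$, be a predicate whose satisfying tuples support a distribution $\nu$ with unbiased, pairwise independent coordinates. This is the condition of Austrin and Mossel [3]. Constraints apply $P$ to literals, and $\bar P$ denotes the fraction of tuples that satisfy $P$. For clauses with exactly $r$ literals, we can take $\nu$ uniform on the strings of odd weight, and $\bar P=1-2^{-r}$.

We use variables $[r]\times[N]$ and constraints $[D]\times[N]$, so $n=rN$ and $m=DN$. The $j$-th variable of the constraint $(A,i)$ is $(j,\pi_{A,j}(i))$, where the $\pi_{A,j}$ are independent uniform permutations. Let $G$ be the incidence graph. We begin with a standard sparsity estimate.

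**Lemma 7.** *For all $D$ and $\beta>0$ there is a $\kappa>0$ such that the following holds with probability $1-o(1)$. Every subgraph of $G$ with $s\le\kappa N$ vertices has at most $(1+\beta)s$ edges and cycle rank at most $2\beta s+\log N$.*

*Proof.* Fix a set of $s\le N$ vertices. Its constraints have at most $rs$ positions, and any $t$ given positions all lead into the set with probability at most $(s/N)^t$. So the expected number of $s$-sets that span at least $t$ edges is at most
$$\binom{(r+D)N}{s}2^{rs}(s/N)^t\le B^s(s/N)^{t-s},\qquad\text{where }B=3(r+D)2^r.$$
Choose $\kappa$ with $B\kappa^\beta\le1/2$. For $t=\lceil(1+\beta)s\rceil$ and $s\le\kappa N$, the bound is at most $2^{-s}$, and it tends to zero for each fixed $s$. Its sum over $s$ is therefore $o(1)$, which proves the bound on edges.

Now take $t=s\le1/\beta$. By Markov's inequality, with probability $1-o(1)$ at most $\log N$ sets of size at most $1/\beta$ span at least as many edges as vertices.

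In a subgraph with $s\le\kappa N$ vertices, a component with $s_i$ vertices has cycle rank at most $\beta s_i+1$. At most $\beta s$ components have more than $1/\beta$ vertices, and at most $\log N$ of the other components contain a cycle. Summing over the components with a cycle proves the bound on cycle rank. ∎

We combine Lemma 3 with a peeling argument of the kind used for integrality gaps in [5]. Peeling reduces linearly many queried constraints to $O(k)$ relevant ones.

**Theorem 3.** *Fix $P$ as above and $\epsilon>0$. There is a $d$ such that the following holds. Suppose that a randomized branching program with time $T$ and space $S\ge\log n$, on every satisfiable $n$-variable instance of degree at most $d$, outputs an assignment of value at least $\bar P+\epsilon$ with probability at least $\epsilon$. Then $TS=\Omega(n^2)$.*

*Proof.* Draw $G$, a uniform $\sigma\in\{0,1\}^n$ and labels $\lambda(C)\sim\nu$, all independently. Set $b(C)=\lambda(C)\oplus\sigma_C$, and let the constraint $C$ be $P(x_C\oplus b(C))$. Then $\sigma$ satisfies every constraint. For $j\in[r]$, define the score
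$$Z_j(\tau)=\sum_{u\in(\{j\}\times[N])\cap\operatorname{dom}\tau}(-1)^{\tau(u)+\sigma(u)}.$$

**Relating value to scores.** For a fixed $y\in\{0,1\}^n$, let $X_y$ be the number of constraints with $P(\lambda(C)\oplus y_C)=1$. The coordinates of $y_C$ are independent of each other and of $\lambda(C)$. The $j$-th one is at total variation distance $|\sum_i(-1)^{y(j,i)}|/(2N)$ from uniform. So $\mathbb EX_y/m$ is at most $\bar P$ plus the sum of these distances.

By Proposition 3, $X_y$ exceeds its mean by $\epsilon m/3$ with probability at most $\exp(-\epsilon^2m/(72(r+1)))$. Fix $D$ large enough for a union bound over all $2^{rN}$ strings $y$. Since $\mathrm{val}_F(\tau)=X_{\sigma\oplus\tau}/m$, with probability $1-o(1)$ every assignment $\tau$ satisfies
$$\mathrm{val}_F(\tau)\le\bar P+\frac\epsilon3+\frac1{2N}\sum_j|Z_j(\tau)|.\tag{4}$$

**Choosing parameters.** Put $d=\max\{r,D\}$ and $\gamma=\epsilon/(6r^2)$. Take $\ell$ from Lemma 3 with $\rho=1/2$ and $\delta=1$, and take $\kappa$ from Lemma 7 with $\beta=1/(44\ell)$. Set
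$$c=\frac1{4\ell},\qquad h=\Big\lfloor\frac{\kappa N}{r+1}\Big\rfloor,\qquad k=\min\{n,\lceil2S/c\rceil\}.$$
Condition on a graph $G$ with the properties in Lemma 7. We verify the hypothesis of Lemma 1 for each $Z_j$.

**Peeling constraints.** Since $G$ is fixed, we may assume that an $(h,k)$-tree reads only the patterns $b(C)$, each at most once. Fix a leaf. Let $I$ be the set of constraints read on the way to it, and let $\tau$ be its partial assignment. Call the variables in $\operatorname{dom}\tau$ *marked*.

Given $\sigma$, the leaf is reached with probability $2^{-r|I|}\prod_{C\in I}\psi_C(\sigma)$, where $\psi_C(\sigma)=2^r\nu(b(C)\oplus\sigma_C)$. We bound
$$\mathbb E_\sigma\Big[\mathbf 1\big[|Z_j(\tau)|\ge\gamma k\big]\prod_{C\in I}\psi_C(\sigma)\Big].\tag{5}$$
Call a variable *free* if it is unmarked and occurs in only one constraint of the product. Suppose that $C$ has at most two variables that are not free. Any two coordinates of $\nu$ are jointly uniform, so averaging $\psi_C$ over its free variables gives the constant $1$. Nothing else in (5) depends on those variables, so we can delete $\psi_C$ without changing (5). Repeat this, updating which variables are free, until every remaining constraint has at least three variables that are not free.

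**Bounding what remains.** Consider the subgraph formed by the remaining constraints and those of their variables that are not free. Let it have $s$ vertices and $t$ edges. Then $s\le(r+1)h\le\kappa N$, so Lemma 7 gives $t\le(1+\beta)s\le12s/11$.

The subgraph has at most $t/3$ constraints, at most $t/2$ unmarked variables and at most $k$ marked variables. Therefore
$$s\le\frac{5t}6+k\le\frac{10s}{11}+k,$$
and $s\le11k$. By Lemma 7, its cycle rank is at most $22\beta k+\log N=k/(2\ell)+\log N$.

Attach the free variables as leaves, and add any missing marked variables as isolated vertices. This does not change the cycle rank. Make the resulting graph $H$ a $(d,1/2,1)$-system by taking each $p_u$ uniform and taking $\mu_C$ to be $\nu$ shifted by $b(C)$.

Under $Q$, averaging the product of the weights $w_e$ at $C$ over the label of $C$ gives $2^r\mu_C(\sigma_C)=\psi_C(\sigma)$. So (5) is exactly the expectation in Lemma 3, and it is at most
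$$2^{z(H)-k/\ell}\le N\,2^{-k/(2\ell)}\le2^{-ck},$$
where the last step uses $k\ge(\log n)/c$. The numbers $2^{-r|I|}$ sum to at most $1$ over the leaves. Hence the tree achieves $|Z_j(\tau)|\ge\gamma k$ with probability at most $2^{-ck}$.

**Deriving the tradeoff.** Suppose that $T\le nh/k$. By Lemma 1, each deterministic program in the distribution outputs an assignment with some $|Z_j(\tau)|\ge3\gamma n$ with probability $o(1)$. When all the scores are smaller, (4) bounds the value by $\bar P+\epsilon/3+\epsilon/4<\bar P+\epsilon$. So the success probability is $o(1)$, a contradiction for large $n$. Thus $T>nh/k=\Omega(n^2/S)$. ∎
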